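# The Value of a Cheap Approximation in High Dimensional Gaussian Process Bandit Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity methods use a cheap approximation to decide where an expensive function $f$ should be evaluated. Their guarantees depend on a random "good set" and do not say how accurate the approximation has to be. We settle this question in high dimension. Let $f$ be a Gaussian process sample on $[0,1]^d$, with a squared exponential kernel or a Matérn kernel of smoothness $\nu>2$, and let $G=\sqrt{d\log d}$. If the approximation is only known to be uniformly within $\zeta$ of $f$, there is an all-or-nothing threshold at about $\exp(2\zeta G)$ noisy evaluations of $f$. Below it, no strategy improves in the worst case on the regret $2\zeta$ of trusting the approximation. Above it, a simple strategy has regret below any prescribed power of $1/d$. Polynomially many evaluations therefore suffice exactly when $\zeta=O(\sqrt{\log d/d})$, while $\exp(d^{1-o(1)})$ are needed without an approximation. If the error is instead an independent Gaussian process with the same kernel and uniform size $\zeta$, the optimal regret after $n$ evaluations is $(\zeta-\sqrt{2\log n})_+^2/(2G)$ to leading order. One strategy is optimal in both models without knowing the model or $\zeta$. The proofs rest on a sharp high probability bound on the size of the good set, valid for every Gaussian process.

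## 1. Introduction

Many design problems call for maximising a function $f$ that can only be evaluated through a costly and noisy experiment. When the design has many parameters, the number of experiments needed for global optimisation is enormous. Often a cheap approximation is available, such as a simulator or a model trained on part of the data. The hope is that the approximation can absorb the global search and leave only a few designs to be tested for real.

Kandasamy, Dasarathy, Oliva, Schneider and Póczos (2016a) formalised this hope for Gaussian processes (GPs). They assume that the approximation is uniformly within $\zeta$ of $f$. They show that their algorithm, MF-GP-UCB, makes most of its expensive queries in a *good set*, consisting of the points that the approximation cannot rule out. Two questions remained. The good set is random, and they asked for high probability bounds on its size. They also noted that correlations make lower bounds difficult. Without these, one cannot tell whether an approximation saves a constant factor or an exponential one.

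We answer the first question in general and the second in high dimension. **Our contributions** are:

1. We bound the size of the good set for every GP, with a sharp leading constant. The bound also holds under the prior of Kandasamy et al., for any number of fidelities.
2. Under a uniform error bound, we find the number of expensive queries needed in high dimension, including the constant in the exponent. With fewer queries, the worst-case regret is asymptotically that of a single query.
3. We find the optimal regret curve when the error is an independent GP, which is the other standard multi-fidelity model. One algorithm attains the optimum in both.

We count only expensive queries. The approximation may be inspected freely, and computation is not charged.

### Related Work

Regret bounds for multi-fidelity GP optimisation build on GP-UCB (Srinivas et al., 2010). They include those of Kandasamy et al. (2016a, 2017), Song et al. (2019) and Lu et al. (2026), and are upper bounds in terms of information gain. Lower bounds are known for unrelated arms (Kandasamy et al., 2016b; Poiani et al., 2022). They are also known for worst-case classes in which the size of the near-optimal sets is assumed (Fiegel et al., 2020). Scarlett (2018) and Iwazaki (2025) use the shape of a GP sample near its maximum, with one fidelity and fixed dimension. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) study uniformly bounded model error with a single source of observations. To our knowledge, no earlier work determines the value of an approximation as the dimension grows.

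Near-maximisers of Gaussian fields have been studied by Chatterjee (2014), Ding, Eldan and Zhai (2015) and Chen et al. (2018). Ding et al. bound the supremum of an independent copy over a high level set by rotating two copies of the field. The idea and the leading term of our Theorem 3 are theirs. We add an interpolation of Maurey and Pisier (Pisier, 1986), which keeps the deviation term bounded however close the level is to the maximum. Subag and Zeitouni (2017) describe the extreme critical points of pure spherical spin glasses using moment computations. Our lower bound instead uses a change of measure, in the spirit of planting (Achlioptas and Coja-Oghlan, 2008).

Section 2 sets up the problem and Section 3 reviews MF-GP-UCB. Section 4 gives our algorithm. Section 5 states the results, starting with an informal preview, and Section 6 proves them.

## 2. Problem Set Up

We maximise $f\sim\mathcal{GP}(0,\kappa)$ over $\mathcal X=[0,r]^d$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise. We write $\phi_\star$ for the maximum of a function $\phi$ over $\mathcal X$, and $x_\star$ for a maximiser of $f$. The closed Euclidean ball is $B(x,\rho)$.

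**Assumption 1.** The kernel is $\kappa(x,y)=\int e^{-s\|x-y\|^2/2}\mu(ds)$, where $\mu$ is a probability measure on $(0,\infty)$ and $\int s^{2+\chi}\mu(ds)<\infty$ for some $\chi\in(0,1]$.

This covers the squared exponential and rational quadratic kernels, and the Matérn kernels with $\nu>2$, at any bandwidth. We regard $f$ as a $C^2$ function on $\mathbb R^d$ and put $m_1=\int s\,\mu(ds)$.

We let $d\to\infty$ with $\mu$ and $\eta>0$ fixed. We take $r=d^{-\beta}$ for a fixed $\beta\in[0,1/2)$, which amounts to letting the bandwidth on the unit cube grow as $d^\beta$. Put
$$D=r\sqrt d,\qquad G=\sqrt{2d\log D}.$$
Then $D$ is the diameter of $\mathcal X$, and we will see that $f_\star\approx G$. For $\beta=0$ we have $G=\sqrt{d\log d}$.

Fix a small $\omega\in(0,1)$. A positive sequence $a=a_d$ is *moderate* if $aG=O(D^{2-\omega})$. This implies $aG=o(d)$ and $a=o(G)$. For $\beta=0$ it allows any $a\le d^{1/2-\omega}$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C$ do not depend on $d$.

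### 2.1 Two Models for the Approximation

**Uniform model.** The approximation $f^{(1)}$ is a random continuous function with $\|f^{(1)}-f\|_\infty\le\zeta$ on $\mathcal X$. Its joint law with $f$ is otherwise arbitrary.

**Autoregressive model.** Let $g,g'$ be independent $\mathcal{GP}(0,\kappa)$ samples, and set
$$f^{(1)}=g\cos t,\qquad f=g\cos t+g'\sin t,\qquad \sin t=\zeta/G .$$
This is the model of Kennedy and O'Hagan (2000) with a common kernel. The scaling gives $\|f^{(1)}-f\|_\infty=(1+o(1))\zeta$ w.h.p., so $\zeta$ has the same meaning in both models.

### 2.2 Simple Regret

A strategy sees all of $f^{(1)}$ and then queries $f$ adaptively at $x_1,\dots,x_n\in\mathcal X$. It may randomise. Its simple regret is $S_n=\min_{i\le n}(f_\star-f(x_i))$. The good set at depth $a$ is
$$A_a=\{x\in\mathcal X: f(x)\ge f_\star-a\}.$$
In the uniform model the maximiser of $f^{(1)}$ lies in $A_{2\zeta}$, so one query achieves $S_1\le2\zeta$.

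**Challenges:** Covering arguments locate $f_\star$ up to an error that grows with $d$. We need to understand $A_a$ for $a$ as small as $d^{-1/2}$, and we must do so without knowing $f_\star$ to that accuracy. For the lower bound, we must hide the best points from a strategy that sees the entire approximation and knows how it was generated.

### 2.3 Some Useful Properties of GPs

**Definition 2.** The *width* of a set $A$ is $w(A)=\mathbb E\sup_{x\in A}f'(x)$, where $f'\sim\mathcal{GP}(0,\kappa)$. If $A$ is random, $f'$ is independent of it and the expectation is over $f'$ alone.

Call $Y$ $\sigma$-sub-Gaussian if $\mathbb Ee^{sY}\le e^{s^2\sigma^2/2}$ for all real $s$. We use four standard facts (Adler and Taylor, 2007; Boucheron et al., 2013).

**(F1)** The supremum of a GP with variances at most $\sigma^2$, minus its expectation, is $\sigma$-sub-Gaussian.

**(F2)** If $A$ contains $N$ points of unit variance with pairwise correlations at most $1-\varrho^2$, then $w(A)\ge\varrho(\sqrt{2\log N}-C_0)$ for an absolute constant $C_0$. This is the Sudakov–Fernique comparison with independent variables.

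**(F3)** Let $X$ be a centred GP on a subset of $\mathbb R^{2d}$ that is covered by $N$ unit balls. Suppose $\operatorname{Var}X_u\le\sigma^2\le C$ and $\mathbb E(X_u-X_v)^2\le C\|u-v\|^{2\chi}$. Then $\sup X\le\sigma\sqrt{2\log N}+C'\sqrt d$ with probability at least $1-e^{-d}$. This follows from Dudley's bound on each ball, (F1) and a union bound.

**(F4)** If $Y$ is centred and jointly Gaussian with $f$, and $\psi(x)=\operatorname{Cov}(f(x),Y)$, then $\mathbb E[F(f-\psi)e^{Y-\operatorname{Var}(Y)/2}]=\mathbb EF(f)$ for measurable $F\ge0$.

## 3. A Review of MF-GP-UCB

Kandasamy et al. (2016a) draw $f^{(1)},\dots,f^{(M)}=f$ independently from a GP. They then condition on $\|f^{(m)}-f\|_\infty\le\zeta^{(m)}$ for all $m$. We call this the *conditioned prior*. Their algorithm maximises the smallest of $M$ upper confidence bounds. It moves past fidelity $m$ once the confidence width there is below a threshold $\gamma^{(m)}$. Their regret bound replaces the information gain of $\mathcal X$ by that of (a slight dilation of)
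$$\mathcal H^{(M)}=\{x: f_\star-f^{(m)}(x)\le\zeta^{(m)}+3\gamma^{(m)}\text{ for all }m<M\}.$$
The gain over GP-UCB depends on the size of this set, which they examined by simulation.

## 4. Screen and Refine

Our algorithm visits the modes of $f^{(1)}$ in decreasing order of height and runs a local search on $f$ from each. Both ingredients are classical: well separated starting points (Rinnooy Kan and Timmer, 1987) and finite-difference ascent (Kiefer and Wolfowitz, 1952). The only parameter is an integer $k\ge1$, which sets the target regret $d^{-k}$.

> **Algorithm 1.** For rounds $j=1,2,\dots$, until the budget runs out or step 1 is infeasible:
>
> 1. Let $y_j$ maximise $f^{(1)}$ over $\{x\in\mathcal X:\|x-y_i\|\ge1\text{ for all }i<j\}$. Set $x\leftarrow y_j$.
> 2. Repeat $d^2$ times:
>    - Query $x$ and each point $x\pm d^{-k-3}e_i$, $i\le d$, exactly $d^{4k+11}$ times. For each $i$ use one sign, chosen to stay in $\mathcal X$.
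>    - Form the vector $\widehat\nabla$ of difference quotients of the averages.
>    - Replace $x$ by the projection of $x+\widehat\nabla/d$ onto $\mathcal X$.
> 3. Query $x$.

A round uses at most $d^{4k+15}$ queries. We have not tried to optimise this exponent.

## 5. Theoretical Results

### 5.1 A Preview of our Theorems

This subsection is informal. The top of $f$ consists of isolated concave peaks, and about $e^{aG}$ of them lie within depth $a$ of the maximum. A uniform error of size $\zeta$ can reverse height differences of up to $2\zeta$. The best peak is therefore among the first $e^{2\zeta G}$ modes of $f^{(1)}$, which gives the upper bound.

For the lower bound, take every peak of depth less than $2\zeta$ and lower it by $2\zeta$. At its new height it is outnumbered by a factor $e^{2\zeta G}$ by peaks that were there already. Finding even one lowered peak then takes about $e^{2\zeta G}$ queries. An independent Gaussian error cannot single out the best peaks, and it does far less harm.

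| | Uniform model | Autoregressive model |
|---|---|---|
| Regret of one query | $2\zeta$ | $\zeta^2/(2G)$ |
| $\log n$ needed to find the optimum | $2\zeta G$ | $\zeta^2/2$ |
| Optimal regret with fewer queries | $2\zeta$ | $(\zeta-\sqrt{2\log n})^2/(2G)$ |

### 5.2 The Size of the Good Set

The first theorem needs neither Assumption 1 nor high dimension.

**Theorem 3.** *Let $f$ be a GP with continuous paths on a compact metric space $\mathcal X$, with any continuous mean and with $\kappa(x,x)\le1$. Let $W=w(\mathcal X)$ and $w_a=\sqrt{a(2W+a)}$. For all $a>0$ and $s\ge0$,*
$$\mathbb E\,w(A_a)\le w_a,\qquad \mathbb P\big(w(A_a)>w_a+3s\big)\le e^{-s^2/2}.$$

This answers the question of Kandasamy et al. under their own prior, at no cost for the conditioning.

**Corollary 4.** *Consider the conditioned prior under Assumption 1, for any $d$, $r$ and $M\ge2$. Let $a=\sqrt M(2\zeta^{(M-1)}+3\gamma^{(M-1)})$, $\delta\in(0,1)$ and*
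$$\bar w=\min\{w_a/\delta,\;w_a+3\sqrt{2\log(1/\delta)}\}.$$
*With probability at least $1-\delta$ we have $w(\mathcal H^{(M)})\le\bar w$. If $\bar w\le\sqrt d$, this implies $\operatorname{vol}(\mathcal H^{(M)})\le(C\bar w/d)^d$, where $C$ depends only on $\mu$.*

We now return to the setting of Section 2. Let $N(a)$ be the number of connected components of $A_a$.

**Theorem 5.** *If $a$ is moderate and $aG\to\infty$, then $\log N(a)/(aG)\to1$ in probability.*

The proof shows that the components are far apart and that $W=(1+o(1))G$. By (F2), the leading constant in Theorem 3 is therefore sharp.

### 5.3 The Uniform Model

**Theorem 6.** *Let $\zeta$ be moderate, and fix $\alpha\in(0,1)$ and $k\ge1$.*

*(i) If $\zeta G\to\infty$, there is an approximation in the uniform model for which every strategy with $n\le\exp((2-\alpha)\zeta G)$ has $S_n\ge(2-\alpha)\zeta$ w.h.p. The strategy may know the joint law of $(f,f^{(1)})$.*

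*(ii) For every approximation in the uniform model, Algorithm 1 with $n\ge d^{4k+16}\exp((2+\alpha)\zeta G)$ has $S_n\le d^{-k}$ w.h.p.*

The threshold does not depend on $\mu$ or $\eta$. We note three consequences.

First, a polynomial budget reaches regret $d^{-k}$ for every approximation if and only if $\zeta=O(\sqrt{\log d/d})$. For necessity, apply (i) along a subsequence, decreasing $\zeta$ to a moderate value if needed.

Second, (i) applies to strategies that ignore the approximation. Take $\beta=0$ and $\zeta=d^{1/2-\omega}$. Single-fidelity optimisation then needs more than $\exp(d^{1-\omega})$ queries, for every $\omega>0$, even to reach constant regret. An approximation of constant accuracy reduces this to $\exp(O(\sqrt{d\log d}))$.

Third, the lower bound extends to $M$ fidelities with increasing costs $\lambda^{(m)}$. Suppose $\zeta^{(m)}$ satisfies the hypotheses of (i). Use the hard approximation at fidelities up to $m$, and $f$ itself above $m$. Then regret below $(2-\alpha)\zeta^{(m)}$ requires capital at least $\lambda^{(m+1)}\exp((2-\alpha)\zeta^{(m)}G)$.

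### 5.4 The Autoregressive Model

**Theorem 7.** *Let $\zeta$ be moderate with $\zeta/\sqrt{\log d}\to\infty$, and let $\Delta=\zeta^2/(2G)$. Fix $\tau,\alpha>0$ and $k\ge1$, and let $n=\lceil\exp(\tau^2\zeta^2/2)\rceil$. In the autoregressive model:*

*(i) If $\tau<1$, every strategy has $S_n\ge((1-\tau)^2-\alpha)\Delta$ w.h.p.*

*(ii) If $\tau\le1$, Algorithm 1 has $S_n\le((1-\tau)^2+\alpha)\Delta$ w.h.p. If $\tau>1$, it has $S_n\le d^{-k}$ w.h.p.*

Since $\zeta^2=o(\zeta G)$, two approximations with the same uniform error can differ greatly in value. For $\beta=0$ and $\zeta=\log d$, the autoregressive model needs $d^{O(\log d)}$ queries, while the uniform model needs more than $\exp(\sqrt d)$.

## 6. Proofs

**Roadmap:** We first prove Theorem 3. We then show that the top of $f$ consists of well separated concave peaks, so that Theorem 3 bounds their number. The main step is Lemma 12, which hides the best peaks. It gives the lower bounds in both Theorem 5 and Theorem 6. Theorem 7 then follows from the peak count.

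Two short lemmas are used repeatedly.

**Lemma 8.** *Let $f_0,f_0'$ be independent centred copies of a GP as in Theorem 3, and let $\psi$ be a continuous function. Put $f_t=f_0\cos t+f_0'\sin t$ and $m(t)=\max(\psi+f_t)$. For $t>0$, the increment $m(t)-m(0)$ is $t$-sub-Gaussian.*

*Proof.* The function $m$ is Lipschitz. Wherever it is differentiable, $m'(u)=\dot f_u(x_u)$ for any maximiser $x_u$ of $\psi+f_u$, and we choose $x_u$ as a measurable function of $f_u$. The derivative $\dot f_u$ is a copy of $f_0$ independent of $f_u$. Hence $\dot f_u(x_u)$ is 1-sub-Gaussian. By Jensen's inequality,
$$\mathbb Ee^{s(m(t)-m(0))}\le\frac1t\int_0^t\mathbb Ee^{st\dot f_u(x_u)}du\le e^{s^2t^2/2}.\qquad\blacksquare$$

**Lemma 9.** *Run a strategy for $n$ steps, with the same approximation, on two objectives that differ by at most $\varepsilon$ outside a set $B$. The probabilities that it ever queries in $B$ differ by at most $n\varepsilon/\eta$.*

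*Proof.* Couple the runs until the first query in $B$. Each earlier observation can be coupled with failure probability at most $\varepsilon/\eta$. ∎

### 6.1 The Size of the Good Set

**Proof of Theorem 3.** Write $f=\psi+f_0$ with $f_0$ centred, and use the notation of Lemma 8. For $x\in A_a$,
$$m(t)\ge\psi(x)+f_t(x)\ge m(0)-a-(1-\cos t)\max f_0+f_0'(x)\sin t .$$
Take the supremum over $A_a$ and then the expectation over $f_0'$. For $t\in(0,\pi/2]$ this gives
$$w(A_a)\le\frac{a+(1-\cos t)W}{\sin t}+\tan(t/2)\,(\max f_0-W)+\frac{\mathbb E[m(t)-m(0)\mid f_0]}{\sin t}.$$
Choose $\cos t=W/(W+a)$, so that the first term equals $w_a$. The second term is 1-sub-Gaussian by (F1). The third is $(\pi/2)$-sub-Gaussian by Lemma 8 and Jensen's inequality. By Hölder's inequality their sum is $(1+\pi/2)$-sub-Gaussian, and both claims follow. ∎

**Proof of Corollary 4.** Before conditioning, $M^{-1/2}\sum_mf^{(m)}$ is a $\mathcal{GP}(0,\kappa)$ sample independent of the differences $f^{(m)}-f$. The conditioning involves only these differences. Given them, $\sqrt Mf$ is therefore a GP with kernel $\kappa$ and a continuous mean. Its good set at depth $a$ contains $\mathcal H^{(M)}$. Theorem 3 and Markov's inequality give the bound on the width.

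Let $\varrho=\bar w/\sqrt d\le1$. By concavity, $1-e^{-s\varrho^2/2}\ge\varrho^2(1-e^{-s/2})$. So points at distance at least $\varrho$ have correlation at most $1-c\varrho^2$. By (F2), a maximal $\varrho$-separated subset of $\mathcal H^{(M)}$ has at most $C^d$ points. The balls of radius $\varrho$ around them cover $\mathcal H^{(M)}$, and each has volume at most $(C\varrho/\sqrt d)^d$. ∎

### 6.2 The Uniform Model

Put $R=D^{1-\omega/4}$, and let $\mathcal X^+$ be the set of points within distance 1 of $\mathcal X$. A quantity is *negligible* if it is at most $\exp(-cR^2/\log d)$ for some $c>0$ and all large $d$. It remains negligible after taking a square root, or after multiplying by $d^Ce^{CaG}$ with $a$ moderate. Throughout, $d$ is large.

The next three lemmas are proved in Sections 6.2.1 to 6.2.3.

**Lemma 10.** *We have $w(\mathcal X)=(1+o(1))G$. There are constants $\theta,c,C>0$ and $\rho\in(0,1/2]$ such that the following hold w.h.p., where $x\in\mathcal X$ is called high if $f(x)\ge(1-\theta)G$.*

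*(a) Both $f_\star$ and $\|f\|_\infty$ are $(1+o(1))G$. On $\mathcal X^+$, $\|\nabla f\|\le CG$ and $\|\nabla^2f\|_{\rm op}\le CG$.*

*(b) If $x$ is high, then $\nabla^2f\preceq-cG\,I$ on $B(x,\rho)$.*

*(c) Any two high points are at distance less than $\rho$ or more than $R$.*

We call $f$ *regular* if (a) to (c) hold, with a fixed deterministic $o(1)$ sequence in (a). For regular $f$, the high points split into clusters of diameter less than $\rho$, more than $R$ apart. By (b), each cluster has a unique maximiser $p$, which we call a *peak*, and
$$f(x)\le f(p)-\tfrac12cG\|x-p\|^2\qquad\text{for }x\in\mathcal X\cap B(p,\rho).\tag{1}$$

For moderate $a$, every point of $A_a$ is high, and $A_a$ meets each cluster in a convex set. So $N(a)$ is the number of peaks in $A_a$. Points more than $R$ apart have correlation $o(1)$. Theorem 3 and (F2) therefore give
$$\mathbb P\Big(f\text{ is regular and }\sqrt{2\log N(a)}>(1+o(1))\big(\sqrt{2aG}+3s\big)+C_0\Big)\le e^{-s^2/2}.\tag{2}$$
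The $o(1)$ is uniform over $s\ge0$ and over all $a$ below a given moderate sequence.

**Lemma 11.** *Let $f$ be regular.*

*(a) If $\|f^{(1)}-f\|_\infty\le a/2$ with $a$ moderate, then $\|y_j-x_\star\|<\rho$ for some $j\le N(a)$.*

*(b) A round of Algorithm 1 that starts within distance $\rho$ of $x_\star$ ends w.h.p. at a point of regret at most $d^{-k}$.*

**Lemma 12.** *Let $a$ be moderate with $aG\to\infty$, and fix $\alpha\in(0,1)$. There are a random continuous function $\tilde f$ and a random finite set $\Xi\subset\mathbb R^d$ with the following properties.*

*(a) $0\le f-\tilde f\le a$ on $\mathcal X$, and $f-\tilde f$ is negligible at distance more than $R/10$ from $\Xi$.*

*(b) W.h.p., every point of $A_{(1-\alpha)a}$ is within distance 1 of $\Xi$.*

*(c) Uniformly over measurable maps $y$ from functions on $\mathcal X$ to points of $\mathcal X$,*
$$\mathbb P\big(\operatorname{dist}(y(\tilde f),\Xi)\le R/10\big)\le e^{-(1-o(1))aG}.$$

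**Proof of Theorem 6.** For (ii), apply (2) with $a=2\zeta$ and $s^2=\log\log d$. This gives $N(2\zeta)\le d\exp((2+\alpha)\zeta G)$ w.h.p. The budget covers that many rounds, so Lemma 11 proves the claim.

For (i), apply Lemma 12 with $a=2\zeta$ and with $\alpha/2$ in place of $\alpha$. Set $f^{(1)}=\tilde f+\zeta$, which is within $\zeta$ of $f$. Let $B$ be the set of points within $R/10$ of $\Xi$.

Compare the real run with a run in which queries return noisy values of $\tilde f$. In the second run, every query is a function of $\tilde f$ and independent randomness. By Lemma 12(c), it enters $B$ with probability at most $ne^{-(2-o(1))\zeta G}=o(1)$. Now apply Lemma 9 conditionally on $(f,\tilde f,\Xi)$. By Lemma 12(a), the real run also enters $B$ with probability $o(1)$. By Lemma 12(b), $B$ contains $A_{(2-\alpha)\zeta}$ w.h.p. ∎

**Proof of Theorem 5.** The upper bound is (2) with $s=(aG)^{1/4}$. For the lower bound, fix $\alpha\in(0,1)$ and let $J=e^{(1-\alpha)aG}$. Take $\tilde f$ from Lemma 12, and compute the starting points $y_j$ from the approximation $\tilde f+a/2$.

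If $f$ is regular and $N(a)\le J$, then by Lemma 11(a) some $y_j$ with $j\le J$ is within $\rho$ of $x_\star$. On the event in Lemma 12(b), this $y_j$ is within distance 2 of $\Xi$. Hence
$$\mathbb P(N(a)\le J)\le Je^{-(1-o(1))aG}+o(1)=o(1).\qquad\blacksquare$$

#### 6.2.1 Proof of Lemma 10

We have $\kappa(x,y)=\mathbb E\cos\langle\Omega,x-y\rangle$, where $\Omega=\sqrt s\,Z$ with independent $s\sim\mu$ and $Z\sim\mathcal N(0,I)$. For a unit vector $v$, the law of $\langle\Omega,v\rangle$ does not depend on $d$ and has a finite moment of order $4+2\chi$.

Consider $f(x)$, $\partial_vf(x)$ and $\partial_v^2f(x)$, indexed by $x\in\mathcal X^+$ and unit vectors $v$. By $1-\cos u\le2|u|^{2\chi}$ and Hölder's inequality, they satisfy the hypotheses of (F3) with constants independent of $d$. The index set is covered by $(CD)^d$ unit balls. So w.h.p., any fixed linear combination of these processes with variance $\sigma^2$ has supremum at most $(\sigma+o(1))G$. This gives the upper bounds in (a).

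By comparing volumes, $\mathcal X$ contains $(D/(C\log d))^d$ points at mutual distance at least $\log d$. Their correlations are $o(1)$, so $w(\mathcal X)\ge(1-o(1))G$ by (F2). Together with (F1), this proves (a) and the estimate of $w(\mathcal X)$.

For (b), write $\partial_v^2f(x)=-m_1f(x)+C_1U(x,v)$. Here $U(x,v)$ is standard normal and independent of $f(x)$, and $C_1$ depends only on $\mu$. Fix a small $\ell>0$. W.h.p., $f+\ell U\le(1+\ell^2)G$ everywhere. At any point where $f\ge(1-\ell^2)G$, we then have $U\le2\ell G$ for all $v$. Hence
$$\partial_v^2f\le\big(-m_1(1-\ell^2)+2\ell C_1\big)G\le-m_1G/2$$
if $\ell$ is small enough. By the gradient bound, (b) follows once $\theta\le\ell^2/2$ and $C\rho\le\ell^2/2$.

For (c), apply (F3) to $f(x)+f(y)$ on two sets of pairs.

- On $\rho\le\|x-y\|\le\log d$, the variance is at most a constant $\sigma^2<4$, and $\log N\le(1+o(1))d\log D$. The supremum is at most $(\sigma+o(1))G$.
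- On $\log d\le\|x-y\|\le R$, the variance is $2+o(1)$, and $\log N\le(2-\omega/4+o(1))d\log D$. The supremum is at most $(2\sqrt{1-\omega/8}+o(1))G$.

Both bounds are below $2(1-\theta)G$ for small $\theta$. ∎

#### 6.2.2 Proof of Lemma 11

(a) As long as $x_\star$ is feasible in step 1, we have $f^{(1)}(y_j)\ge f^{(1)}(x_\star)$, and so $y_j\in A_a$. These starting points are at least 1 apart, so they lie in distinct clusters. There can be at most $N(a)$ of them. The last one makes $x_\star$ infeasible, so it is within distance 1 of $x_\star$. By Lemma 10(c), this distance is less than $\rho$.

(b) By Lemma 10, $\|\nabla f\|\le d$ and $\|\nabla^2f\|_{\rm op}\le d$ on $\mathcal X$, and $\nabla^2f\preceq-I$ on $B(x_\star,\rho)$. Each difference quotient has bias at most $d^{-k-2}/2$, and Gaussian noise with standard deviation $\sqrt2\,\eta\,d^{-k-5/2}$. By a union bound over the $d^3$ quotients, w.h.p. all gradient errors in the round have norm at most $d^{-k-3/2}$.

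On $\mathcal X\cap B(x_\star,\rho)$, the exact projected gradient step fixes $x_\star$ and multiplies the distance to $x_\star$ by at most $1-1/d$. The gradient error adds at most $d^{-k-5/2}$. So the iterates stay in the ball, and the final distance is at most $e^{-d}+d^{-k-3/2}$. The final regret is at most $d$ times this. ∎

#### 6.2.3 Proof of Lemma 12

We lower peaks using bumps with rapidly decaying tails. Let
$$h_z(x)=\int_{s\ge1/\log d}e^{-s\|x-z\|^2/2}\mu(ds).$$
Then $h_z(z)=1-o(1)$, and
$$0\le h_z(x)\le e^{-\|x-z\|^2/(2\log d)},\qquad\|\nabla h_z(x)\|\le m_1\|x-z\|,\qquad\|\nabla^2h_z\|_{\rm op}\le m_1.\tag{3}$$
Write $f=f^\circ+f^\bullet$, where the two parts are independent GPs with kernels $h_z(x)$ and $\kappa(x,z)-h_z(x)$. The variance of $f^\bullet$ is $o(1)$.

Let $E$ be the event that $f$ is regular, $\sup_{\mathcal X^+}|f^\bullet|=o(G)$ at a suitable deterministic rate, and $N(a)\le e^{2aG}$. It holds w.h.p. by Lemma 10, (F3) and (2).

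**The construction.** Put $b=(1-1/d)a$ and $\sigma=1/d$. For any continuous $\phi$ on $\mathcal X$, let $P(\phi)$ be the set of $p\in\mathcal X$ that uniquely maximise $\phi$ over $\mathcal X\cap B(p,R/2)$. These points are more than $R/2$ apart. Let $P(\phi,u)$ consist of those with $\phi(p)\ge u$. Let $Q_{\phi,u}$ be the law of
$$\phi-b\sum_{p\in P(\phi,u)}h_{z_p},$$
where the $z_p$ are independent and uniform on $B(p,\sigma)$.

Draw $u$ uniformly from the interval $I_f=[f_\star-(1-\alpha/2)a,\;f_\star-(1-\alpha)a]$. On $E$, draw $\tilde f$ from $Q_{f,u}$ and let $\Xi=\{z_p\}$. Off $E$, put $\tilde f=f$ and $\Xi=\emptyset$.

On $E$, the set $P(f,u)$ consists of the peaks of height at least $u$, and there are at most $e^{2aG}$ of them. Any point has at most one $z_p$ within distance $R/10$. So (3) gives (a). Every point of $A_{(1-\alpha)a}$ has height at least $u$, and hence is within $\rho+\sigma\le1$ of $\Xi$. This gives (b).

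**Lowering one peak.** Suppose $E$ holds. Fix $u\in I_f$, $p\in P(f,u)$ and $z\in B(p,\sigma)$, and let $\phi=f-bh_z$. We describe $P(\phi,u)$.

Consider any $p'\in P(f,u)$. A point $x\in\mathcal X\cap B(p',R)$ with $\phi(x)\ge\phi(p')$ has $f(x)\ge f_\star-2a$. It is therefore high, and lies within $\rho$ of $p'$. On $B(p',\rho)$ the function $\phi$ is strictly concave, by (3) and $b=o(G)$. So $\phi$ has a unique maximiser $q(p')$ over $\mathcal X\cap B(p',R)$, and $q(p')\in P(\phi)$. Since $\phi\le f$, every element of $P(\phi,u)$ lies within $\rho$ of some such $p'$, and so equals $q(p')$.

If $p'\ne p$, then $bh_z\le\varepsilon$ on $B(p',\rho)$ for a negligible $\varepsilon$. By (1),
$$f(p')-\varepsilon\le\phi(q(p'))\le f(p')-\tfrac12cG\|q(p')-p'\|^2.$$
Thus $\|q(p')-p'\|$ is negligible. Also $q(p')\in P(\phi,u)$, unless $f(p')<u+\varepsilon$.

For $q=q(p)$, the first-order conditions on the convex set $\mathcal X$ are
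$$\langle\nabla f(p),q-p\rangle\le0,\qquad\langle\nabla f(q)-b\nabla h_z(q),p-q\rangle\le0 .$$
Adding them, and using Lemma 10(b) and (3), gives $\|q-p\|\le L\|q-z\|$ with $L=bm_1/(cG)=o(1)$. Hence
$$\|q-z\|\le\sigma/(1-L).\tag{4}$$
In particular $h_z(q)=1-o(1)$. So $\phi(q)\le f_\star-(1-o(1))a<u$, and $q\notin P(\phi,u)$.

Given $f$, the probability that $u$ lies within $\varepsilon$ below the height of some peak is at most $2\varepsilon e^{2aG}/(\alpha a)$, which is negligible. Otherwise, $P(\phi,u)$ is $P(f,u)\setminus\{p\}$ with each point moved a negligible distance. Uniform laws on two balls of radius $\sigma$, with centres $\varepsilon'$ apart, differ by at most $d\varepsilon'/\sigma$ in total variation. Therefore, for such $u$, the law of $\tilde f$ given $f$, $u$ and $z_p=z$ is within negligible total variation distance of $Q_{f-bh_z,u}$.

**Changing measure.** Define
$$\pi_z(\phi,u)=Q_{\phi,u}\{\psi:\|y(\psi)-z\|\le R/10\},$$
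and let $V_\sigma$ be the volume of a ball of radius $\sigma$. Take a union bound over $p$ and apply the previous step. Up to a negligible error, the probability in (c) is at most
$$T=\frac{2}{\alpha aV_\sigma}\,\mathbb E\bigg[\mathbf 1_E\int_{I_f}\sum_{p\in P(f,u)}\int_{B(p,\sigma)}\pi_z(f-bh_z,u)\,dz\,du\bigg].$$

Each $z$ belongs to at most one of the balls $B(p,\sigma)$. On $E$, for every $(u,z)$ in the domain of integration, the function $\phi=f-bh_z$ and the point $z$ satisfy three conditions.

- $|\phi_\star-u|\le a$, since $f_\star-a\le\phi_\star\le f_\star$.
- $z$ lies in $Z(\phi)=\bigcup_{q\in P(\phi)}B(q,\sigma/(1-L))$, by (4).
- $f^\circ(z)\ge G'$ for a deterministic $G'=(1-o(1))G$, since $f(z)\ge f_\star-a-CG\sigma$ and $f^\bullet=o(G)$.

Define
$$F_z(\phi)=\mathbf 1\{z\in Z(\phi)\}\int_{\phi_\star-a}^{\phi_\star+a}\pi_z(\phi,u)\,du.$$
For each fixed $z$, apply (F4) with $Y=bf^\circ(z)$. Its covariance with $f$ is $bh_z$, and its variance is at most $b^2$. With Tonelli's theorem, we obtain
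$$T\le\frac2{\alpha aV_\sigma}\int\mathbb E\big[\mathbf 1\{f^\circ(z)\ge G'\}F_z(f-bh_z)\big]dz\le\frac{2e^{-bG'+b^2/2}}{\alpha aV_\sigma}\;\mathbb E\int F_z(f)\,dz .$$

For any $\phi$, regular or not, a ball of radius $R/10$ meets at most one of the balls that form $Z(\phi)$. Integrating over $z$ first therefore gives $\int F_z(\phi)\,dz\le2aV_\sigma(1-L)^{-d}$. Hence
$$T\le\frac4\alpha\exp\big(-bG'+b^2/2+2Ld\big).$$
Finally, $b^2=o(aG)$ and $Ld=O(ad/G)=O(aG/\log d)$. Since $aG\to\infty$, this proves (c). ∎

### 6.3 The Autoregressive Model

**Proof of Theorem 7.** Each of $f,g,g'$ is regular w.h.p. In this proof, peaks and clusters are those of $g$. Define
$$v(x)=\sqrt{(g_\star-g(x))/\Delta},\qquad V(x)=g'(x)/\zeta .$$
By Lemma 8, $f_\star-g_\star$ is $t$-sub-Gaussian, and $t=o(\Delta)$ because $\zeta\to\infty$. Also $(1-\cos t)g_\star=(1+o(1))\Delta$. So w.h.p., uniformly in $x$,
$$\frac{f_\star-f(x)}\Delta=1+v(x)^2\cos t-2V(x)+o(1).\tag{5}$$
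For each fixed $v>0$, Theorem 5 with $a=v^2\Delta$ shows that w.h.p.
$$\#\{\text{peaks }p:v(p)\le v\}=\exp\big((v^2+o(1))\zeta^2/2\big).\tag{6}$$

**Proof of the upper bound.** The starting points of Algorithm 1 run through the peaks of $g$ in decreasing order of height. A round costs $e^{o(\zeta^2)}$ queries. So for any fixed $v\in(0,\tau)$, w.h.p. a full round is run from every peak with $v(p)\le v$.

Given $g$, the values of $g'$ at these peaks have correlations $o(1)$. By (6), (F2) and (F1), w.h.p. one of them has $V(p)\ge v-o(1)$. Then (5) gives $S_n\le((1-v)^2+o(1))\Delta$. Taking $v$ close to $\tau$ proves the claim for $\tau\le1$.

For $\tau>1$, write $g=f\cos t+f''\sin t$, where $f''=g\sin t-g'\cos t$ is independent of $f$. Since $f''(x_\star)$ is standard normal, w.h.p.
$$g(x_\star)=f_\star\cos t+o(\Delta)=g_\star-(1+o(1))\Delta .$$
So $x_\star$ is within $\rho$ of a peak with $v(p)\le1+o(1)$. A full round is run from that peak, and Lemma 11(b) applies.

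**Proof of the lower bound.** Fix a small $\epsilon>0$. Let $\mathcal P$ be the set of peaks with $g_\star-g(p)\le2\zeta$. By (2), $|\mathcal P|\le e^{3\zeta G}=e^{o(d)}$ w.h.p. A point with $g_\star-g(x)>2\zeta$ has regret at least $\Delta$, by (5) and $\|g'\|_\infty=(1+o(1))G$. Every other point lies within $\rho$ of some $p\in\mathcal P$.

*Moving away from a peak gains little.* Given $g$, we have $\nabla g'(p)\sim\mathcal N(0,m_1I)$. So w.h.p. $\|\nabla g'(p)\|^2\le4m_1d$ for all $p\in\mathcal P$. Apply (1) to $g$, and a second-order Taylor bound to $g'$. For $x\in\mathcal X\cap B(p,\rho)$,
$$f(x)-f(p)\le2\sqrt{m_1d}\,\|x-p\|\sin t-\tfrac14cG\|x-p\|^2\le C\zeta^2d/G^3=o(\Delta).$$
Call $p$ *visited* if some query lies within $R/3$ of it. It now suffices to bound (5) from below at visited peaks.

*Shallow peaks have small $V$.* Let $v$ range over the positive multiples of $\epsilon$ with $v^2\Delta\le3\zeta$. Apply (2) with $a=v^2\Delta$ and $s=\epsilon v\zeta/4$. On the event that $g$ is regular, and except with probability $e^{-\epsilon^2v^2\zeta^2/32}$, at most $\exp((1+\epsilon)^2v^2\zeta^2/2)$ peaks have $v(p)\le v$. By a Gaussian tail bound, they all have $V(p)\le(1+2\epsilon)v$, except with probability $e^{-\epsilon v^2\zeta^2}$. These probabilities sum to $o(1)$ over $v$. So w.h.p.
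$$V(p)\le(1+2\epsilon)(v(p)+\epsilon)\qquad\text{for all }p\in\mathcal P.\tag{7}$$
If $v(p)>3$, this makes (5) at least $1-o(1)$. By (6), at most $e^{5\zeta^2}$ peaks have $v(p)\le3$ w.h.p. We consider only these from now on.

*Visited peaks have small $V$.* Split $g'=g'^\circ+g'^\bullet$ as in Section 6.2.3. Since $g'^\bullet$ has variance $o(1)$, w.h.p. $g'^\bullet(p)\le\epsilon\zeta$ at all these peaks.

Condition on $g$, fix $p$, and put $Y_p=g'^\circ(p)$. Then $g'=\psi+Y_ph_p/h_p(p)$, where $\psi$ is independent of $Y_p$. Let $\pi_p$ be the probability that $p$ is visited when $g'$ is replaced by $\psi$. Outside $B(p,R/3)$, the function $h_p$ is negligible. Lemma 9 therefore gives, up to negligible errors,
$$\mathbb P\big(p\text{ visited},\,Y_p>(\tau+\epsilon)\zeta\big)\le\pi_p\,e^{-(\tau+\epsilon)^2\zeta^2/2},\qquad\pi_p\le\mathbb P(p\text{ visited}).$$
Each query visits at most one peak, so $\sum_p\mathbb P(p\text{ visited})\le n$. Summing over $p$ shows that w.h.p. every visited peak with $v(p)\le3$ has $V(p)\le\tau+2\epsilon$.

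Together with (7), this shows that at every such peak (5) is at least
$$1+v(p)^2-2\min\{v(p),\tau\}-O(\epsilon)\ \ge\ (1-\tau)^2-O(\epsilon).$$
Taking $\epsilon$ small completes the proof. ∎

## 7. Conclusion

We have determined what a cheap approximation is worth for smooth isotropic GPs in high dimension. Under a uniform error bound, it removes the curse of dimensionality from the expensive function exactly when $\zeta=O(\sqrt{\log d/d})$. An independent Gaussian error of the same size is much more benign. In both cases it is optimal, to leading order in the exponent, to examine the modes of the approximation in order.

Several questions remain. Theorems 5 to 7 are asymptotic in $d$, and their error terms decay slowly. They do not count cheap queries or computation, and the regret lower bounds use observation noise. For the conditioned prior we have bounded the good set but have not determined the optimal regret. Matérn kernels with $\nu\le2$, whose peaks are not concave, are also open.
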